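\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Optimal Accuracy and Depth of Graph Neural Networks\\ on Sparse Graphs via a Graphon Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphons explain why a graph neural network (GNN) can be transferred between large dense graphs. They do not say which signals a GNN can reproduce when the graph is sparse and the latent coordinates of its vertices are mostly hidden. We answer this question for every graphon bounded away from zero, on any latent space and with no regularity. For every signal, degree and depth, the least error of any GNN agrees, up to a constant factor in the degree, with that of a graphon neural network whose filters are perturbed by white noise. An explicit GNN whose output weights are samples of the signal comes arbitrarily close to this error on all large graphs. We then show that, if a fraction $\theta$ of the vertices is sampled and the degree is of order $d$, then $\mathcal{O}(d^2\log(1/\theta))$ layers and a constant factor more edges do as well as any number of layers. This bound is independent of the accuracy, the signal and the latent dimension, and its order is optimal. Finally, for ring graphons with a power-law modulus of continuity, we determine the bandwidth that $L$ layers can reproduce. On small-world graphs with coarse coordinates it is $d^{1-2^{-L}}$, and $\log_2\log d+\mathcal{O}(1)$ layers are necessary and sufficient to match every algorithm up to constants.
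\end{abstract}

\paragraph{Key words:} graphon, sampling, graph neural network, transferability, sparse random graph, depth, curse of dimensionality

\section{Introduction}

A graph neural network (GNN) computes a value at each vertex of a graph by repeatedly exchanging messages along the edges. Its weights do not depend on the number of vertices, so one network can be run on many graphs. The network is called transferable if it remains accurate when the graph is replaced.

Graphons are the standard tool for proving transferability. On large graphs generated from a graphon, a fixed GNN approaches a graphon neural network (WNN) \cite{RCR,KBV,MLK}, and there are analogues for sparse graph limits \cite{LJ,AGL}. Neuman and Bramburger \cite{NB} asked for more: which network reproduces a \emph{given} signal, and how large must it be? From a regularized sampling series they built a two-layer network whose $\mathcal{O}(\varepsilon^{-10/9})$ weights are samples of a bandlimited signal, and which has error $\mathcal{O}(\varepsilon)$ on large dense graphs from the graphon family. They stress that its depth is independent of $\varepsilon$ and that it avoids the curse of dimensionality. However, their network is given the latent coordinate of every vertex. They leave irregular graphons, general latent spaces and sparse graphs as open directions.

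We study their question when the coordinates are known only at a fraction of the vertices, or only roughly, and the degree stays bounded as the graph grows. The missing information must then come from the edges. A sum over a bounded number of neighbors does not concentrate, so the usual WNN no longer describes the network.

The closest results on GNNs in this regime concern block models. Baranwal, Fountoulakis and Jagannath \cite{BFJ} derive a message passing classifier from the local tree limit. For two symmetric classes, Baranwal \cite{Bar} shows that $\mathcal{O}(\log(1/\varepsilon))$ layers bring that classifier within $\varepsilon$ of its limiting error or of an explicit floor, with constants that depend on the model and diverge at the Kesten--Stigum threshold. Belief propagation for block models is analyzed in \cite{MNS,KMS,ACGP}. Gaussian approximations of such models are known for diverging degree and vanishing contrast \cite{DAM,MX,ZR}, and state evolution gives lower bounds for first order methods on dense random matrices \cite{CMW}. For geometric models, \cite{GIV} localizes points on a circle from the full affinity matrix, and \cite{LLA} denoises coordinates with an attention network at diverging degree.

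Our comparison with a Gaussian model holds at every fixed degree and has no additive error. It can therefore be iterated through any number of layers and applied to all signals at once. Its proof adapts the tensorization argument for the \emph{less noisy} order of channels \cite{KM,MP}, which Polyanskiy and Wu \cite{PW} used to compare graph models with erasure models, to incremental channels in the spirit of \cite{GSV}. A different comparison of scalar Poisson and Gaussian channels, in total variation, is given in \cite{TP}. Our contributions are the following.

\begin{enumerate}
\item We prove a sampling theorem that determines the optimal error of $L$-layer GNNs, up to a constant factor in the degree, through a recursion on operators.
\item We give an explicit transferable GNN that approaches this error, with a width independent of the latent space.
\item We show that $\mathcal{O}(d^2\log(1/\theta))$ layers always suffice, after a constant factor increase of the degree, and that some graphons require this many.
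\item For ring graphons we solve the recursion and obtain the optimal error of every signal at every depth, up to constants.
\end{enumerate}

Section~\ref{sec:pre} contains the definitions and the architecture. Section~\ref{sec:main} states the results and their ramifications. Sections~\ref{sec:p1}--\ref{sec:p5} give the proofs, and Section~\ref{sec:disc} discusses limitations and open problems.

\section{Preliminaries}\label{sec:pre}

Throughout, $(\Omega,\mu)$ is a standard Borel probability space, and a \emph{signal} is a real function $f\in L^2(\mu)$. Complex and vector signals are treated componentwise. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. For self-adjoint operators, $Q\le Q'$ means that $Q'-Q$ is positive semidefinite. Positive constants $c,C$ may change from line to line.

An \emph{observation} of a point $x\sim\mu$ is a random element $O$ drawn from a Markov kernel at $x$. It defines an operator $0\le Q(O)\le I$ by
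\[
\langle f,Q(O)f\rangle=\E\big|\E[f(x)\mid O]\big|^2 .
\]
The least mean squared error in estimating $f(x)$ from $O$ is $\langle f,(I-Q(O))f\rangle$. Observations listed together are conditionally independent given $x$.

\subsection{Graphons and sampling}

A \emph{graphon} is a symmetric measurable function $W:\Omega^2\to[0,1]$. We write $W_x=W(x,\cdot)$ and $\overline W(x)=\int W_x\dd\mu$. Given a degree parameter $d>0$ and $n\ge d$, draw independent positions $x_1,\dots,x_n\sim\mu$. The random graph $G_n$ joins each pair $u\neq v$ independently with probability $(d/n)W(x_u,x_v)$.

The positions are hidden. Instead, each vertex $v$ independently receives an input $Z_v$ with two parts.
\begin{itemize}
\item {\bf Sample}: with probability $\theta\in[0,1]$, independently of everything else, $v$ is \emph{sampled} and $x_v$ is revealed.
\item {\bf Feature}: $Y_v$ is drawn from an arbitrary fixed Markov kernel at $x_v$, with values in a standard Borel space. It may be a noisy coordinate, a label, or a constant.
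\end{itemize}
We write $Z$ for the input of a generic point $x$. Our only general hypothesis on $W$ is the following.

\begin{assumption}\label{as:eta}
There is $\eta>0$ such that $W(x,y)\ge\eta$ for all $x,y\in\Omega$.
\end{assumption}

\subsection{Graph Neural Networks}

An estimator $\Psi(v)$ of $f(x_v)$ is \emph{$L$-local} if it is a measurable function of the rooted ball of radius $L$ around $v$, with its inputs. Every message passing GNN with $L$ filter layers is $L$-local, whatever its width, activations, attention weights or aggregation rule.

The local limit of $G_n$ is a branching process \cite{BJR}. The root has position $x\sim\mu$, and the children of a vertex at $y$ form a Poisson process of intensity $d\,W(y,y')\mu(\mathrm{d}y')$. Let $\T_L$ be this tree down to depth $L$, with its inputs shown and its positions hidden. We set
\[
R_L(f;d):=\langle f,(I-Q(\T_L))f\rangle,\qquad R_\infty(f;d):=\inf_L R_L(f;d).
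\]
Theorem~\ref{thm:gnn} below confirms that $R_L$ is the optimal error of $L$-layer GNNs on large graphs. For bounded $f$ we also set
\[
R_*(f;d):=\liminf_{n\to\infty}\ \inf_\Psi\ \E|\Psi(v)-f(x_v)|^2,
\]
where $\Psi$ ranges over all functions of the whole graph and all inputs. Estimators may depend on $W$ and $f$.

\subsection{Graphon Neural Networks with noise}

A \emph{kernel} is a function $S(x,x')=\langle g_x,g_{x'}\rangle_H$, where $x\mapsto g_x$ is a bounded measurable map into a real separable Hilbert space $H$. Sums, pointwise products and pointwise exponentials of kernels are kernels. We write $S\le S'$ if $S'-S$ is a kernel, and $\|S\|:=\sup_xS(x,x)$.

Let $\Gamma_S$ be the observation of $g_x$ in standard white noise $\omega$ on $H$. Its density with respect to pure noise is $\exp(\omega(g_x)-\|g_x\|_H^2/2)$, so the information it carries depends only on $S$. In particular $(\Gamma_S,\Gamma_{S'})$ is equivalent to $\Gamma_{S+S'}$. Define
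\[
\F(S):=Q(Z,\Gamma_S),\qquad \K[Q](x,x'):=\langle W_x,QW_{x'}\rangle .
\]
Both maps preserve order, $\K$ is linear, and $\theta I\le\F(S)\le I$.

\begin{definition}
The \emph{noisy WNN} of strength $s>0$ is the recursion
\begin{equation}\label{eq:rec}
S_0=0,\qquad Q_\ell=\F(S_\ell),\qquad S_{\ell+1}=s\,\K[Q_\ell].
\end{equation}
Its error at depth $L$ is $\mathcal{E}_L(f;s):=\langle f,(I-Q_L)f\rangle$.
\end{definition}

We write $Q_\ell(s)$ when $s$ matters. By induction, $S_\ell$ and $Q_\ell$ increase with $\ell$ and with $s$. At layer $\ell+1$, the point $x$ receives the filter outputs $\int W(x,y)(Q_\ell^{1/2}\varphi)(y)\mu(\mathrm{d}y)$ for all $\varphi$ in an orthonormal basis, each with independent Gaussian noise of variance $1/s$. Thus \eqref{eq:rec} is an operator form of the state evolution of \cite{DAM,CMW}.

\subsection{A GNN architecture built from samples}\label{sec:arch}

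Suppose that the law of $Y$ given $x$ has a density $\kappa(y|x)\le B$ with respect to the marginal law of $Y$. This is used only for the explicit network. Fix \emph{landmarks} $\xi_1,\dots,\xi_N\in\Omega$, and put
\[
\mathbf W=[W(\xi_i,\xi_j)]_{i,j},\qquad \overline{\mathbf w}=[\overline W(\xi_j)]_j,\qquad \mathbf b_u=[\log\kappa(Y_u|\xi_j)]_j .
\]
The network keeps a vector in $\mathbb R^N$ on each directed edge.
\begin{enumerate}
\item {\bf Input:} $\mathbf p^0_{u\to v}=\operatorname{softmax}(\mathbf b_u)$.
\item {\bf Messages:} $\mathbf h^\ell_{u\to v}=[W(\xi_i,x_u)]_i$ if $u$ is sampled, and $\mathbf h^\ell_{u\to v}=\mathbf W\mathbf p^\ell_{u\to v}$ otherwise.
\item {\bf Filter layers:} for $1\le\ell\le L$, with the logarithm taken componentwise,
\[
\mathbf p^\ell_{u\to v}=\operatorname{softmax}\Big(\mathbf b_u-d\,\overline{\mathbf w}+\sum_{u'\sim u,\ u'\ne v}\log\mathbf h^{\ell-1}_{u'\to u}\Big).
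\]
\item {\bf Output:} let $\mathbf p^L_v$ be defined in the same way with no neighbor omitted. The output is $f(x_v)$ if $v$ is sampled, and otherwise
\begin{equation}\label{eq:out}
\Psi_f(v)=\sum_{j=1}^Nf(\xi_j)\,\mathbf p^L_v(j).
\end{equation}
\end{enumerate}
The softmax of $(-\infty,\dots,-\infty)$ is taken to be uniform. This is belief propagation on particles \cite{IM}, written as a non-backtracking GNN \cite{CLB}. As in \cite{NB}, the output is a sampling series and no weight depends on $n$. Here the sampling functions $\mathbf p_v^L(j)$ are computed from the graph.

\section{Main Results}\label{sec:main}

\subsection{A sampling theorem for sparse random graphs}

\begin{theorem}\label{thm:samp}
Let $W$ satisfy Assumption~\ref{as:eta}. For all $d>0$, $L\ge0$ and $f\in L^2(\mu)$,
\begin{equation}\label{eq:samp}
\mathcal{E}_L(f;d/\eta)\le R_L(f;d)\le\mathcal{E}_L(f;d).
\end{equation}
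The second inequality holds without Assumption~\ref{as:eta}. Moreover, for bounded $f$,
\begin{equation}\label{eq:global}
R_*(f;d)\ge\big\langle f,\big(I-\F(\eta^{-1}d\,\K[I])\big)f\big\rangle .
\end{equation}
\end{theorem}

The operator $Q_L$ thus plays the role of the low-pass filter in classical sampling theory. The signals that $L$ layers can reproduce are those that $Q_L$ nearly fixes. The factor $1/\eta$ does not grow with the depth or the dimension, and it tends to $1$ as the contrast of the graphon vanishes.

\subsection{GNN transferability}

Let $\Delta_n$ be the total variation distance between a ball of radius $L$ in the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ and the Poisson$(d)$ Galton--Watson tree of depth $L$. It depends only on $n,d,L$, and it is classical that $\Delta_n\to0$.

\begin{theorem}\label{thm:gnn}
Let $W$ satisfy Assumption~\ref{as:eta}, and let $|f|\le1$.
\begin{enumerate}
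\item[(a)] Every $L$-local estimator on $G_n$ satisfies $\E|\Psi(v)-f(x_v)|^2\ge R_L(f;d)-4\Delta_n$.
\item[(b)] Suppose $\kappa\le B$, and let $\varepsilon>0$. There are $N$, depending only on $\varepsilon,d,L,\eta,B$, and landmarks $\xi_1,\dots,\xi_N$ such that, for every $n\geq d$, the network \eqref{eq:out} satisfies
\[
\E|\Psi_f(v)-f(x_v)|^2\le R_L(f;d)+\varepsilon+4\Delta_n .
\]
\end{enumerate}
\end{theorem}

\subsection{The number of layers}

\begin{theorem}[Sufficient depth]\label{thm:depth}
There is a universal constant $C$ with the following property. Let $W$ satisfy Assumption~\ref{as:eta}, let $\theta,\delta\in(0,1]$, and let
\[
L\ge C\delta^{-3}(1+d/\eta)^2\log(2/\theta).
\]
Then, for every $f\in L^2(\mu)$,
\[
R_L\big(f;(1+\delta)d/\eta\big)\le R_\infty(f;d).
\]
\end{theorem}

There is no additive error, and no hypothesis of a spectral gap, a unique fixed point, or distance from a phase transition. The order of $L$ cannot be improved, however large a constant factor is allowed in the degree.

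\begin{theorem}[Necessary depth]\label{thm:sharp}
For every $A\ge1$ there are $c,d_0,\theta_0>0$ with the following property. For all $d\ge d_0$ and $0<\theta\le\theta_0$, there exist a finite space $\Omega$, a graphon $1/4\le W\le3/4$, a feature $Y$ and a signal $f\neq0$ such that
\[
R_\infty(f;d)\le0.1\,\|f\|_2^2,\qquad R_L(f;Ad)\ge0.9\,\|f\|_2^2\quad\text{for all }L\le c\,d^2\log(1/\theta).
\]
\end{theorem}

\subsection{Bandlimited signals on ring graphons}

Let $\Omega=\mathbb T^D$ with Lebesgue measure, and let $W(x,y)=w(x-y)$, where $w$ is even and $\eta\le w\le1$. Write $|t|$ for the distance from $t\in\mathbb T^D$ to $0$. Suppose that, for some $\alpha\in(0,1]$ and $\Lambda\ge1$,
\begin{equation}\label{eq:mod}
\Lambda^{-1}|t|^\alpha\le\|w(\cdot+t)-w\|_2\le\Lambda|t|^\alpha,\qquad t\in\mathbb T^D .
\end{equation}
A $C^1$ profile with no nontrivial period has $\alpha=1$. The small-world profile $w(t)=\eta+(1-\eta)\mathbf 1_{\{|t|\le r\}}$, with $0<r<1/2$, has $\alpha=1/2$.

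Take $\theta=0$, and let $Y_v$ be $x_v$ plus Gaussian noise of variance $(2\pi\sigma)^{-2}$ in each coordinate, modulo $1$. For $D=1$ the noise density is proportional to the regularizer $\mathcal G_\sigma$ of \cite{NB}.

\begin{theorem}\label{thm:ring}
Let $\mathfrak m_*:=d^{1/(2\alpha)}$, suppose $1\le\sigma\le\mathfrak m_*$, and set
\[
\mathfrak m_0:=\sigma,\qquad \mathfrak m_L:=\mathfrak m_*\,(\sigma/\mathfrak m_*)^{(1-\alpha)^L}\quad(L\ge1).
\]
There are $c,C>0$, depending only on $D,\alpha,\Lambda,\eta$, such that for all $L\ge0$ and $f\in L^2(\mathbb T^D)$,
\[
c\sum_{k\in\mathbb Z^D}|\hat f(k)|^2\min\Big\{1,\frac{|k|^2}{\mathfrak m_L^2}\Big\}\le R_L(f;d)\le C\sum_{k\in\mathbb Z^D}|\hat f(k)|^2\min\Big\{1,\frac{|k|^2}{\mathfrak m_L^2}\Big\}.
\]
For bounded $f$, the lower bound also holds for $R_*(f;d)$, with $\mathfrak m_*$ in place of $\mathfrak m_L$.
\end{theorem}

\subsection{Ramifications of the results}

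\begin{enumerate}
\item Theorems~\ref{thm:gnn} and~\ref{thm:depth} together give a near-optimal network whose size is free of the latent dimension.

\begin{corollary}
Fix $d,\eta,\theta,B,\varepsilon>0$. There are $L=\mathcal O((1+d/\eta)^2\log(2/\theta))$, independent of $\varepsilon$, and $N,n_0$ with the following property. For every latent space, graphon $W\ge\eta$, feature with $\kappa\le B$ and signal $|f|\le1$, one network \eqref{eq:out} of depth $L$ and width $N$ has mean squared error at most $R_\infty(f;d)+\varepsilon$ on $G_n$ with degree parameter $2d/\eta$, for all $n\ge n_0$.
\end{corollary}

\item By Theorem~\ref{thm:ring}, the optimal relative $L^2$ error for the worst signal of bandwidth $\mathfrak m\ge1$ is of order $\min\{1,\mathfrak m/\mathfrak m_L\}$. On small-world graphs with $\sigma=1$, one, two and three filter layers reach bandwidths of order $d^{1/2}$, $d^{3/4}$ and $d^{7/8}$, and no width can improve these exponents. The limit for all algorithms is of order $d$. It is reached, up to a constant, exactly when $L\ge\log_2\log d-\mathcal O(1)$. For $\alpha=1$, one filter layer already reaches the limit $\sqrt d$.

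\item Guarantees transfer between different graphons. If $\eta\le W\le1-\eta$, then $W$ and $1-W$ have the same operators $Q_\ell$, since their Gaussian observations differ by a known shift and a sign. Hence $1-W$ with degree parameter $d/\eta$ is at least as good as $W$ with parameter $d$, for every signal and depth. Exchanging homophily for heterophily costs at most a constant factor in the degree.

\item The first inequality in \eqref{eq:samp} needs a lower bound on $W$. Take $q$ equal blocks with $q$ even, $W=\mathbf 1_{\{\text{same block}\}}$, no feature, $\theta=1/2$, $d=10q$, and a balanced $\pm1$ signal constant on blocks. One sampled neighbor reveals the block, so $R_1(f;d)\le e^{-5}$. For fixed $A$, the recursion of strength $Ad$ has $S_\ell\le10A\,W$. Lemma~\ref{lem:hyper} below then gives $\mathcal E_L(f;Ad)\ge1/2-\mathcal O(1/q)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:samp}}\label{sec:p1}

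It suffices to test operator inequalities on bounded functions, so fix $f$ with $|f|\le1$. For a probability measure $\nu$ on $\Omega$, let
\[
V_\nu(O):=\E\big|\E[f(x)\mid O]\big|^2,\qquad x\sim\nu .
\]
We write $\nu(h)=\int h\dd\nu$. Replacing $f$ by $f-\nu(f)$ lowers $V_\nu(O)$ by exactly $\nu(f)^2$. If $\nu_O$ is the posterior law of $x\sim\mu$ given $O$, then
\begin{equation}\label{eq:cond}
\langle f,Q(O,O')f\rangle=\E\,V_{\nu_O}(O').
\end{equation}
Thus an inequality valid for every prior $\nu$ survives the addition of side observations.

\subsection{Gaussian observations}

For a kernel $E$, put $\Phi_\nu(E):=\iint f(x)f(x')e^{E(x,x')}\nu(\mathrm dx)\nu(\mathrm dx')$.

We use Nelson's hypercontractivity theorem \cite{Nel}. The Ornstein--Uhlenbeck operator $U_\rho$ sends $\exp(\omega(h)-\|h\|_H^2/2)$ to the same expression with $\rho h$ in place of $h$. It is a contraction from $L^p$ to $L^q$ of the Gaussian measure whenever $1<p\le q<\infty$ and $\rho^2\le(p-1)/(q-1)$.

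\begin{lemma}\label{lem:hyper}
Let $\|E\|\le r$, $\delta\in(0,1]$ and $\beta=1+\delta$. For every $\nu$ and every bounded $f$,
\[
e^{-r/\delta}\,\Phi_\nu(E/\beta)\le V_\nu(\Gamma_E)\le e^{2r/\delta}\,\Phi_\nu(\beta E).
\]
\end{lemma}

\begin{proof}
Write $E(x,x')=\langle g_x,g_{x'}\rangle_H$. Under the law of pure noise, let
\[
\mathsf L^u_x=\exp\big(\sqrt u\,\omega(g_x)-uE(x,x)/2\big),\qquad \mathsf N_u=\int f(x)\mathsf L^u_x\,\nu(\mathrm dx),\qquad \mathsf D=\int\mathsf L^1_x\,\nu(\mathrm dx).
\]
Then $V_\nu(\Gamma_E)=\E[\mathsf N_1^2/\mathsf D]$, $\E\mathsf N_u^2=\Phi_\nu(uE)$ and $U_\rho\mathsf N_u=\mathsf N_{\rho^2u}$. With $a=(2+\delta)/\delta$, Jensen's inequality gives
\[
\|\mathsf D\|_{L^a}\le e^{(a-1)r/2}=e^{r/\delta},\qquad\|1/\mathsf D\|_{L^a}\le e^{(a+1)r/2}\le e^{2r/\delta}.
\]
By the inequalities of H\"older and Nelson,
\begin{gather*}
\E[\mathsf N_1^2/\mathsf D]\le\|\mathsf N_1\|_{L^{1+\beta}}^2\|1/\mathsf D\|_{L^a}\le e^{2r/\delta}\,\E\mathsf N_\beta^2,\\
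\E\mathsf N_{1/\beta}^2\le\|\mathsf N_1\|_{L^{1+1/\beta}}^2\le\E[\mathsf N_1^2/\mathsf D]\,\|\mathsf D\|_{L^a}.
\end{gather*}
These are the two bounds.
\end{proof}

Apply the lemma to $f-\nu(f)$ and the kernel $tE$, with $\delta=\sqrt t$. Expanding the exponential in $\Phi_\nu$ gives
\begin{equation}\label{eq:gstep}
V_\nu(\Gamma_{tE})=\nu(f)^2+t\,\|\Cov_\nu(f,g)\|_H^2+\mathcal O(t^{3/2}),\qquad t\to0,
\end{equation}
uniformly in $\nu$. Here $\Cov_\nu(f,g)=\int(f(x)-\nu(f))g_x\,\nu(\mathrm dx)$.

\begin{lemma}\label{lem:lip}
For all kernels $S,E$,
\begin{enumerate}
\item[(a)] $\F(S+E)\le\F(S)+\|E\|\,I$;
\item[(b)] $\langle f,(\F(S+E)-\F(S))f\rangle\le\int E(x,x)\mu(\mathrm dx)$ whenever $|f|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $J$ copies of $\Gamma_{E/J}$ one at a time. By \eqref{eq:cond}, \eqref{eq:gstep} and the Cauchy--Schwarz inequality, each raises the quadratic form by at most
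\[
J^{-1}\,\E\big[\nu(f^2)\,\nu(\|g\|_H^2)\big]+\mathcal O(J^{-3/2}),
\]
where $\nu$ is the current posterior. Bound either factor by its supremum, use $\E\nu=\mu$, and let $J\to\infty$.
\end{proof}

Since $\mu$ and $Z$ are arbitrary, the lemma applies to any prior, with or without inputs.

\subsection{Comparison with Poisson observations}

Let $(\mathcal Y,\lambda)$ be a standard Borel probability space and let $g:\Omega\times\mathcal Y\to[0,1]$ be measurable. Let $\Pi_t$ be the observation of a Poisson process on $\mathcal Y$ of intensity $t\,g(x,y)\lambda(\mathrm dy)$, and put $S(x,x')=\int g(x,y)g(x',y)\lambda(\mathrm dy)$.

\begin{proposition}\label{prop:comp}
We have $\F(dS)\le Q(Z,\Pi_d)$. If $g\ge\eta>0$, then also $Q(Z,\Pi_d)\le\F(\eta^{-1}dS)$.
\end{proposition}

\begin{proof}
Write $g^y=g(\cdot,y)$ and $\bar g=\int g^y\lambda(\mathrm dy)$. We claim that, uniformly in $\nu$ and with $0/0=0$,
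\begin{equation}\label{eq:pstep}
V_\nu(\Pi_t)=\nu(f)^2+t\int\frac{\Cov_\nu(f,g^y)^2}{\nu(g^y)}\,\lambda(\mathrm dy)+\mathcal O(t^2).
\end{equation}
To see this, center $f$ under $\nu$. Two or more points occur with probability $\mathcal O(t^2)$. If there is no point, the posterior mean is $\nu(fe^{-t\bar g})/\nu(e^{-t\bar g})=\mathcal O(t)$. Configurations with one point contribute
\[
t\int\frac{\nu(fg^ye^{-t\bar g})^2}{\nu(g^ye^{-t\bar g})}\,\lambda(\mathrm dy).
\]
Here $\nu(fg^ye^{-t\bar g})=\nu(fg^y)+\mathcal O(t)\nu(g^y)$, and the denominator is $(1+\mathcal O(t))\nu(g^y)$. This proves \eqref{eq:pstep}.

Now compare \eqref{eq:pstep} with \eqref{eq:gstep} for $H=L^2(\lambda)$. The bounds $\nu(g^y)\le1$ and $\nu(g^y)\ge\eta$ give, respectively,
\[
V_\nu(\Gamma_{tS})\le V_\nu(\Pi_t)+\mathcal O(t^{3/2}),\qquad V_\nu(\Pi_t)\le V_\nu(\Gamma_{tS/\eta})+\mathcal O(t^{3/2}).
\]
The process $\Pi_d$ is equivalent to $J$ copies of $\Pi_{d/J}$, by superposition and random splitting. The Gaussian observations divide in the same way. Exchange the copies one at a time, conditioning by \eqref{eq:cond} on $Z$ and the other $J-1$ copies. The total error is $\mathcal O(J^{-1/2})$, and we let $J\to\infty$.
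\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
Let $P_\ell=Q(\T_\ell)$, so that $P_0=\F(0)$. Let $\lambda$ be the law of $\T_\ell$, and let $\nu_\tau$ be the posterior law of the root position given $\T_\ell=\tau$. The observation $\T_{\ell+1}$ consists of $Z$ and the subtrees of depth $\ell$ rooted at the children. By the marking theorem, given the root position $x$, these subtrees form a Poisson process of intensity $d\,g(x,\tau)\lambda(\mathrm d\tau)$, where $g(x,\tau)=\nu_\tau(W_x)$. This function obeys the same bounds as $W$, and
\[
\int g(x,\tau)g(x',\tau)\lambda(\mathrm d\tau)=\langle W_x,P_\ell W_{x'}\rangle=\K[P_\ell](x,x').
\]
Proposition~\ref{prop:comp} gives $\F(d\,\K[P_\ell])\le P_{\ell+1}\le\F(\eta^{-1}d\,\K[P_\ell])$. By induction, $Q_\ell(d)\le P_\ell\le Q_\ell(d/\eta)$, which is \eqref{eq:samp}.

For \eqref{eq:global}, reveal the positions of all vertices other than $v$. The only data that then bear on $x_v$ are $Z_v$, these positions, and the set of neighbors of $v$. Given $x_v=x$, the degree of $v$ is binomial with parameters $n-1$ and $d\overline W(x)/n$. The positions of the neighbors are independent with density proportional to $W_x$. Those of the other vertices are independent with density proportional to $1-dW_x/n$, whose $\chi^2$-divergence from $\mu$ is $\mathcal O(n^{-2})$. Hence, up to $o(1)$ in total variation and uniformly in $x$, the data can be generated from $Z_v$, a Poisson process of intensity $d\,W_x\mu$, and independent randomness. Apply Proposition~\ref{prop:comp} with $g=W$ and $\lambda=\mu$.
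\end{proof}

\section{Proof of Theorem~\ref{thm:gnn}}\label{sec:p2}

The graph $G_n$ is obtained from $G(n,d/n)$ by drawing positions and inputs and keeping each edge $uv$ with probability $W(x_u,x_v)$. The same operation turns the Poisson$(d)$ tree into our branching process. So the ball around $v$ and $\T_L$ can be coupled to agree, positions included, with probability at least $1-\Delta_n$. Clipping an estimator to $[-1,1]$ does not increase its error and bounds the loss by $4$. This proves (a) and reduces (b) to the tree.

Fix a value $\tau$ of $\T_L$ with at most $m$ vertices, and let $\mathcal U$ be its set of unsampled vertices. Writing $o$ for the root, define
\[
\mathcal A_f(\nu)=\int f(x_o)\prod_{uu'\text{ edge}}W(x_u,x_{u'})\prod_{\operatorname{depth}(u)<L}e^{-d\overline W(x_u)}\prod_{u\in\mathcal U}\kappa(Y_u|x_u)\,\nu(\mathrm dx_u).
\]
By Bayes' formula, $\E[f(x_o)\mid\tau]=\mathcal A_f(\mu)/\mathcal A_1(\mu)$. The integrand is bounded by $B^m$. Also $\mathcal A_1(\mu)\ge(\eta e^{-d})^m$, because $\int\kappa(Y_u|x)\mu(\mathrm dx)=1$ almost surely.

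Let $\mu_N$ be the empirical measure of the landmarks. Summing out the vertices from the leaves upward shows that $\Psi_f(o)=\mathcal A_f(\mu_N)/\mathcal A_1(\mu_N)$ whenever the denominator is positive. Since $|\Psi_f|\le1$, in all cases
\[
\big|\Psi_f(o)-\E[f(x_o)\mid\tau]\big|\le2\,\frac{|\mathcal A_f(\mu_N)-\mathcal A_f(\mu)|+|\mathcal A_1(\mu_N)-\mathcal A_1(\mu)|}{\mathcal A_1(\mu)}.
\]
Draw the landmarks independently from $\mu$, and expand $|\mathcal A_f(\mu_N)-\mathcal A_f(\mu)|^2$ as an average over pairs of index tuples. Pairs with no repeated index have mean zero, and the others form a fraction at most $2m^2/N$. The expectation is therefore at most $8m^2B^{2m}/N$. The same holds for $\mathcal A_1$. Consequently
\[
\E\big|\Psi_f(o)-\E[f(x_o)\mid\T_L]\big|^2\le\frac{128\,m^2(Be^d/\eta)^{2m}}{N}+\frac4m\sum_{\ell=0}^Ld^\ell,
\]
where the last term accounts, by Markov's inequality, for trees with more than $m$ vertices. Choose $m$ and then $N$ so that the right side is at most $\varepsilon$. Some choice of landmarks does at least as well as the average, and (b) follows from the Pythagorean identity for conditional expectation. \qed

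\section{Proof of Theorem~\ref{thm:depth}}\label{sec:p3}

We first find a window of layers over which the noisy WNN changes little. A geometrically weighted average of the kernels in that window then serves as a barrier for a slightly weaker WNN. The averaging relies on the following approximate convexity.

\begin{lemma}\label{lem:convex}
Let $\delta\in(0,1]$ and $\beta=1+\delta$. Let $E_0\le\dots\le E_J$ be kernels with $\|E_J\|\le\delta^2/6$, and let $(p_j)$ be a probability vector. For every kernel $S$,
\[
\F\Big(S+\beta^{-2}\sum_jp_jE_j\Big)\le\beta\sum_jp_j\F(S+E_j).
\]
\end{lemma}

\begin{proof}
If $E,E'$ are kernels, then $u\mapsto\Phi_\nu(E+uE')$ is convex on $[0,\infty)$. Indeed, its second derivative is the quadratic form of the kernel $(E')^2e^{E+uE'}$. So $\Phi_\nu$ is convex between any two comparable kernels. Every convex combination of $E_0,\dots,E_{J-1}$ is at most $E_J$, so induction on $J$ gives Jensen's inequality for $\Phi_\nu$ along an increasing chain. With $r=\delta^2/6$, two applications of Lemma~\ref{lem:hyper} yield
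\[
V_\nu\big(\Gamma_{\beta^{-2}\sum p_jE_j}\big)\le e^{2r/\delta}\sum_jp_j\Phi_\nu(E_j/\beta)\le e^{3r/\delta}\sum_jp_jV_\nu(\Gamma_{E_j}).
\]
Now $e^{3r/\delta}=e^{\delta/2}\le\beta$, and we apply \eqref{eq:cond} with $O=(Z,\Gamma_S)$.
\end{proof}

\begin{proposition}\label{prop:depth}
Let $s>0$, $\theta,\delta\in(0,1]$ and $\beta=1+\delta$. Put $M=\lceil6s^2/\delta^2\rceil$ and $J=\lceil\log(2/\theta)/\log\beta\rceil$. Then
\[
Q_\ell(s/\beta^5)\le Q_{MJ+1}(s)\qquad\text{for every }\ell\ge0 .
\]
\end{proposition}

\begin{proof}
Let $S_\ell$ be the kernels \eqref{eq:rec} of strength $s$. They increase and satisfy $\|S_\ell\|\le s$. Hence some $i\in\{0,J,\dots,(M-1)J\}$ has
\[
\int(S_{i+J}-S_i)(x,x)\,\mu(\mathrm dx)\le s/M .
\]
One more layer turns this average bound into a uniform one. By Lemma~\ref{lem:lip}(b) with $f=W_x$,
\[
(S_{i+J+1}-S_{i+1})(x,x)=s\big\langle W_x,(\F(S_{i+J})-\F(S_i))W_x\big\rangle\le s^2/M\le\delta^2/6
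\]
for every $x$. Put $S=S_{i+1}$ and $E_j=S_{i+1+j}-S$. Then $0=E_0\le\dots\le E_J$, $\|E_J\|\le\delta^2/6$, and
\begin{equation}\label{eq:shift}
s\,\K[\F(S+E_j)]=S+E_{j+1},\qquad0\le j<J .
\end{equation}
Define a probability vector by $p_j=\delta\beta^{-j-1}$ for $j<J$ and $p_J=\beta^{-J}$. Note that $p_J\le\theta$. Let
\[
X=\beta^{-2}\sum_{j\le J}p_jE_j,\qquad X'=\beta^{-2}\sum_{j<J}p_jE_j .
\]
Since $\|X-X'\|\le\delta\theta$ and $\F\ge\theta I$, Lemma~\ref{lem:lip}(a) gives $\F(S+X)\le\beta\F(S+X')$. We apply Lemma~\ref{lem:convex} to $X'$, with the weight $p_J$ moved to $E_0=0$, and obtain
\[
\F(S+X)\le\beta^2\Big(p_J\F(S)+\sum_{j<J}p_j\F(S+E_j)\Big).
\]
We have $p_j=\beta p_{j+1}$ for $j\le J-2$, while $p_{J-1}+p_J=\beta p_J$ and $E_1\le E_J$. So \eqref{eq:shift} gives
\[
s\,\K[\F(S+X)]\le\beta^2\Big(S+p_JE_1+\sum_{j<J}p_jE_{j+1}\Big)\le\beta^2(S+\beta^3X)\le\beta^5(S+X).
\]
The recursion of strength $s/\beta^5$ starts at $0$ and preserves order. By the last display, all its kernels are at most $S+X$. Finally $S+X\le S+E_J\le S_{MJ+1}$, and we apply $\F$.
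\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Use Proposition~\ref{prop:depth} with $s=(1+\delta)d/\eta$ and with $\delta/10$ in place of $\delta$. Then $\beta^5\le1+\delta$, and $MJ+1\le L$ if $C$ is large enough. By Theorem~\ref{thm:samp}, for every $\ell$,
\[
R_L(f;s)\le\mathcal E_L(f;s)\le\mathcal E_\ell(f;d/\eta)\le R_\ell(f;d).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:p4}

We construct a graphon with about $d$ types and place one community detection problem, called a \emph{stage}, between each pair of types. A stage is supercritical only after the preceding one has been solved. It then needs about $\log(1/\theta)$ layers to amplify the information in the samples.

\subsection{The graphon and its recursion}

Choose an integer $k$ with $168(320Ak)^2\le2^k$. For large $d$, choose an odd $M\ge3$ such that
\[
\gamma_0:=\frac{d}{16k^2M}\in[40k,80k].
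\]
Let $i_0,\dots,i_T$ be an Euler circuit of the complete graph on $\{1,\dots,M\}$. Then $T=M(M-1)/2\ge cd^2$.

A position $x$ consists of a type $i\in\{1,\dots,M\}$, a set $U\subset\{1,\dots,k\}$, and vectors $a_0,\dots,a_T,b_1,\dots,b_T\in\{\pm1\}^k$. The measure $\mu$ is uniform, and the feature is $Y=(i,U,a_0)$. Write $\chi_U(a)=\prod_{j\in U}a_j$. For $x$ of type $i_{t-1}$ and $x'$ of type $i_t$, with the coordinates of $x'$ primed, set
\[
W(x,x')=W(x',x)=\frac12+\frac{\chi_{U'}(a_{t-1})}{4k}\sum_{j=1}^kb_{t,j}\,a'_{t,j}.
\]
Within a type, set $W=1/2$. Each pair of distinct types occurs for exactly one $t$, so $W$ is well defined, and $1/4\le W\le3/4$. The signal is $f=a_{T,1}\mathbf 1_{\{i=i_T\}}$.

Consider \eqref{eq:rec} with strength $s$, and put $\gamma=s/(16k^2M)$. On each level set of $Y$, the hidden signs form a group. We claim that $Q_\ell$ acts separately on the level sets and is diagonal in the characters of this group, with
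\begin{itemize}
\item an eigenvalue $p_t$ at $a_{t,j}$, on level sets of type $i_t$;
\item an eigenvalue $q_t$ at $b_{t,j}\chi_{U'}(a_{t-1})$, on level sets of type $i_{t-1}$.
\end{itemize}
Here $1\le t\le T$, and the eigenvalues do not depend on $j$, $U'$ or the level set. At $\ell=0$ this holds with $p_t=q_t=\theta$.

Suppose it holds at layer $\ell$, and expand $W_x$ in characters. On a level set of type $i$, the kernel $s\K[Q_\ell]$ is, up to an irrelevant additive constant, that of the following measurements in independent standard Gaussian noise. For each $t$ with $i_t=i$, one measures
\begin{equation}\label{eq:meas}
\sqrt{\gamma q_t}\;a_{t,j}\quad(\text{all }j),\qquad\quad\sqrt{\gamma2^{-k}p_{t+1}}\;b_{t+1,j}\,\chi_{U'}(a_t)\quad(\text{all }j,U').
\end{equation}
The first family is absent for $t=0$, where $a_0$ is known, and we set $p_{T+1}=0$. This kernel is invariant under the group, so $Q_{\ell+1}$ is again diagonal. The measurements are permuted when the entries of $a_t$ or $b_{t+1}$ are permuted, and when $b_{t+1}$ is multiplied by any $\chi_{U'}(a_t)$. This proves the claim.

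Different values of $t$ in \eqref{eq:meas} involve disjoint variables. So the updated eigenvalues $p_t^+$ and $q_{t+1}^+$ depend only on the measurements with index $t$. Each equals $\theta+(1-\theta)V$, where $V$ is the second moment of the posterior mean of the character given those measurements. Also $\mathcal E_\ell(f;s)=(1-p_T)\|f\|_2^2$.

\subsection{All stages are eventually solved}

Take $s=d$, so that $\gamma=\gamma_0$. In this subsection $p_t,q_t\ge\theta$ denote the increasing limits as $\ell\to\infty$. Linear estimation gives $p_t\ge\gamma q_t/(1+\gamma q_t)$.

Suppose that, for all large $\ell$, a point of type $i_{t-1}$ has a guess $\hat a$ of $a_{t-1}$ that uses only $Y$ and the first family in \eqref{eq:meas}, and is correct with probability at least $3/4$. This holds for $t=1$. Multiply the measurement of $b_{t,j}\chi_{U'}(a_{t-1})$ by $2^{-k/2}\chi_{U'}(\hat a)$ and sum over $U'$. The result is $\sqrt{\gamma p}\,b_{t,j}\mathbf 1_{\{\hat a=a_{t-1}\}}$ plus independent standard Gaussian noise, where $p$ is the current value of $p_t$. Linear estimation from this statistic gives, in the limit,
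\[
q_t\ge\frac9{16}\,\frac{\gamma p_t}{1+\gamma p_t}.
\]
Hence $z=\min\{p_t,q_t\}>0$ satisfies $z\ge\frac12\gamma z/(1+\gamma z)$, and so $z\ge1/2-1/\gamma>1/4$.

For large $\ell$, each $a_{t,j}$ is therefore measured with squared amplitude at least $10k$. By Chebyshev's inequality, all $k$ signs are read correctly with probability at least $0.9$. This continues the induction. At its end, $p_T\ge10k/(1+10k)>0.9$. By Theorem~\ref{thm:samp}, $R_\infty(f;d)\le0.1\|f\|_2^2$.

\subsection{Each stage takes logarithmic time}

Now take $s=4Ad$, so that $\gamma=4A\gamma_0\ge1$ and $168\gamma^2\le2^k$. Lemma~\ref{lem:lip}(a), applied to both families in \eqref{eq:meas} or to the second alone, gives
\begin{equation}\label{eq:growth}
p_t^+\le\theta+k\gamma(q_t+p_{t+1}),\qquad q_t^+\le\theta+k\gamma p_t .
\end{equation}

We need finer bounds when $t\ge1$ and $\rho_t:=k\gamma(q_t+p_{t+1})\le1/2$. Let $E$ be the kernel of \eqref{eq:meas}, so that $\|E\|=\rho_t$. For a character $\chi$, Lemma~\ref{lem:hyper} with $\delta=1$ bounds $V$ by three times the coefficient of $\chi(x)\chi(x')$ in $e^{2E}$. All coefficients of $E$ are nonnegative.

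For $\chi=a_{t,j}$, the linear term of the exponential contributes $2\gamma q_t$, and the higher terms contribute at most $4\rho_t^2$. For $\chi=b_{t+1,j}$, the linear term contributes $2\gamma2^{-k}p_{t+1}$. A higher term must contain a factor from the second family, so these terms contribute at most $2k\gamma p_{t+1}(e^{2\rho_t}-1)\le8k\gamma p_{t+1}\rho_t$. Thus
\begin{equation}\label{eq:lock}
p_t^+\le\theta+6\gamma q_t+12\rho_t^2,\qquad q_{t+1}^+\le\theta+6\gamma(2^{-k}+4k\rho_t)\,p_{t+1}.
\end{equation}

Let $\varepsilon_0=2^{-k}/(8k^2\gamma)<0.1$. Take $\theta$ so small that $14\gamma\theta\le\varepsilon_0$ and $12(16k\gamma^2)^2\theta\le1$. Suppose that $\max\{p_t,q_t\}\le\varepsilon_0$ through layer $\ell$. We claim that, through layer $\ell+1$,
\begin{equation}\label{eq:frozen}
q_u\le2\theta,\qquad p_u\le14\gamma\theta\qquad\text{for all }u>t .
\end{equation}
This holds at layer $0$. If it holds at a layer at most $\ell$, then $4k\rho_{u-1}\le2^{-k}$ and $\rho_u\le16k\gamma^2\theta$ for $u>t$. So \eqref{eq:lock} gives
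\[
q_u^+\le\theta+168\gamma^22^{-k}\theta\le2\theta,\qquad p_u^+\le2\theta+12\gamma\theta\le14\gamma\theta,
\]
which proves the claim.

Let $\ell_t$ be the first layer at which $\max\{p_t,q_t\}>\varepsilon_0$. By \eqref{eq:frozen}, the quantity $\max_{u>t}\max\{p_u,q_u\}$ is at most $14\gamma\theta$ through layer $\ell_t$. It is at least $\theta$, so by \eqref{eq:growth} it grows by a factor at most $3k\gamma$ per layer. Therefore
\[
\ell_{t+1}\ge\ell_t+\frac{\log(\varepsilon_0/(14\gamma\theta))}{\log(3k\gamma)}\ge\ell_t+c\log(1/\theta)
\]
for $\theta\le\theta_0$, with $c,\theta_0$ depending only on $A$. Summing over $t$ gives $\ell_T>cd^2\log(1/\theta)$. For $L<\ell_T$, Theorem~\ref{thm:samp} with $\eta=1/4$ yields $R_L(f;Ad)\ge(1-\varepsilon_0)\|f\|_2^2$. \qed

\section{Proof of Theorem~\ref{thm:ring}}\label{sec:p5}

We apply the classical two-point and net arguments \cite{LeCam} to one layer of \eqref{eq:rec} at a time. The constants must not accumulate with the depth. Constants $c,C$ in this section depend only on $D,\alpha,\Lambda,\eta$. Note that
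\[
\sigma\le\mathfrak m_\ell\le\mathfrak m_*,\qquad\mathfrak m_{\ell+1}=\sqrt d\;\mathfrak m_\ell^{1-\alpha}.
\]

Write $e_k(x)=e^{i2\pi k\cdot x}$. If $Q$ is a Fourier multiplier with symbol $(q_k)$, then $s\K[Q]$ is translation invariant. Hence $\F(s\K[Q])$ is also a multiplier, whose symbol we call $(q_k^+)$. The symbol of $Q_0$ is $e^{-|k|^2/\sigma^2}$. The means of $\Gamma_{s\K[Q]}$ at $x$ and $x+t$ are at distance $\rho(t)$, where
\begin{equation}\label{eq:rho}
\rho(t)^2=s\sum_j|\hat w(j)|^2q_j\,|1-e_j(t)|^2 .
\end{equation}
By Theorem~\ref{thm:samp}, it suffices to bound $1-q_k$ from below for $s=d/\eta$ and from above for $s=d$.

Averaging the square of the upper bound in \eqref{eq:mod} over a centered Gaussian $t$ with variance $M^{-2}$ in each coordinate gives
\begin{equation}\label{eq:tail}
\sum_j|\hat w(j)|^2\min\{1,|j|^2/M^2\}\le CM^{-2\alpha},\qquad M>0 .
\end{equation}

\subsection{The lower bound}

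Fix $k\ne0$ and let $t=k/(2|k|^2)$, so that $e_k(t)=-1$. Generate $x$ as $y+\zeta t$, with $y$ uniform and $\zeta\in\{0,1\}$ a fair bit. Reveal $y$, and reveal the feature before its reduction modulo $1$. Estimating $e_k(x)$ now amounts to estimating the sign $(-1)^\zeta$ from a Gaussian observation whose two means have squared distance $\rho(t)^2+4\pi^2\sigma^2|t|^2$. After centering the means, Lemma~\ref{lem:lip}(a) gives
\begin{equation}\label{eq:two}
q_k^+\le\tfrac14\rho(t)^2+\pi^2\sigma^2|t|^2 .
\end{equation}

We show that, for a large constant $K\ge1$, the symbol of $Q_\ell(d/\eta)$ satisfies $q_k\le K^2\mathfrak m_\ell^2/|k|^2$. This holds for $\ell=0$. If it holds at layer $\ell$, then \eqref{eq:rho}, \eqref{eq:tail} and $q_j\le1$ give
\[
\rho(t)^2\le Cd\,|t|^2\sum_j|\hat w(j)|^2\min\{|j|^2,K^2\mathfrak m_\ell^2\}\le CK^{2-2\alpha}\mathfrak m_{\ell+1}^2|t|^2 .
\]
By \eqref{eq:two}, $q_k^+\le CK^{2-2\alpha}\mathfrak m_{\ell+1}^2/|k|^2$. The induction closes once $K^{2\alpha}\ge C$.

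At layer $L$ we therefore have $q_k\le1/2$ for $|k|\ge M:=2K\mathfrak m_L$. For smaller frequencies, let $x'$ be a conditionally independent draw from the posterior of $x$. Then $2(1-q_k)=\E|e_k(x)-e_k(x')|^2$, so $1-q_{jk}\le j^2(1-q_k)$ for every positive integer $j$. Taking $j=\lceil M/|k|\rceil$ gives
\begin{equation}\label{eq:low}
1-q_k\ge\tfrac18\min\{1,|k|^2/M^2\},
\end{equation}
which is the required bound.

For $R_*$, use \eqref{eq:global}. With $Q=I$ we have $\rho(t)^2\le Cd|t|^{2\alpha}$. So \eqref{eq:two} gives $q_k^+\le1/2$ for $|k|\ge C\mathfrak m_*$, and \eqref{eq:low} holds for $q_k^+$ with $M=C\mathfrak m_*$.

\subsection{The upper bound}

Let $h_M(t)^2=\sum_{|j|\le M}|\hat w(j)|^2|1-e_j(t)|^2$. There is a constant $M_0\ge1$ such that
\begin{equation}\label{eq:hM}
c\min\{|t|M^{1-\alpha},|t|^\alpha\}\le h_M(t)\le C|t|M^{1-\alpha},\qquad M\ge M_0 .
\end{equation}
The upper bound follows from \eqref{eq:tail}. By \eqref{eq:mod} and \eqref{eq:tail}, $h_M(t)^2\ge\Lambda^{-2}|t|^{2\alpha}-CM^{-2\alpha}$. This gives the lower bound for $|t|\ge C_0/M$, with $C_0\ge1$ a large constant. For smaller $t\ne0$, choose an integer $j$ with $C_0/M\le j|t|\le2C_0/M$. If $M\ge M_0:=4C_0$, then $|jt|=j|t|$, and subadditivity gives $h_M(t)\ge h_M(jt)/j\ge c|t|M^{1-\alpha}$.

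We show that, for a large constant $K\ge1$, the symbol of $Q_\ell(d)$ satisfies $1-q_k\le K^2|k|^2/\mathfrak m_\ell^2$. This holds for $\ell=0$. Assume it at layer $\ell$, and put
\[
M=\max\{M_0,\mathfrak m_\ell/(2K)\},\qquad\tau=\big(\sqrt d\,M^{1-\alpha}\big)^{-1}\le1 .
\]
The hypothesis and the inequality $Q_\ell\ge Q_0$ give $q_j\ge c_0:=e^{-M_0^2}$ for $|j|\le M$. Since $\F$ and $\K$ preserve order, we may replace $q_j$ by $c_0\mathbf 1_{\{|j|\le M\}}$. Then $\rho=\sqrt{c_0d}\,h_M$. As $M\le M_0\mathfrak m_*$, we have $\sqrt d\,\tau^\alpha=(\mathfrak m_*/M)^{\alpha(1-\alpha)}\ge c$. So \eqref{eq:hM} gives
\[
\rho(t)\le C|t|/\tau\quad\text{for all }t,\qquad\rho(t)\ge c(|t|/\tau)^\alpha\quad\text{for }|t|\ge\tau,
\]
with constants independent of $K$.

Let $\hat x$ maximize the likelihood of the Gaussian observation over the grid of mesh $1/\lceil1/\tau\rceil$. Let $x'$ be a grid point nearest to $x$, so that $\rho(x-x')\le C$. Consider a grid point $y$ with $\rho(x-y)\ge2\rho(x-x')$. The log-likelihood ratio of $y$ to $x'$ is Gaussian, with mean at most $-\frac38\rho(x-y)^2$ and standard deviation at most $\frac32\rho(x-y)$. Hence
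\[
\mathbb P(\hat x=y\mid x)\le Ce^{-\rho(x-y)^2/32}.
\]
For the remaining grid points this bound is trivial. Summing over the grid,
\[
\E|\hat x-x|^2\le C\tau^2\sum_{j\in\mathbb Z^D}(1+|j|^2)e^{-c|j|^{2\alpha}}\le C\tau^2 .
\]
Estimating $e_k(x)$ by $e_k(\hat x)$ gives
\[
1-q_k^+\le C|k|^2\tau^2\le CK^{2-2\alpha}|k|^2/\mathfrak m_{\ell+1}^2 .
\]
The induction again closes once $K^{2\alpha}\ge C$. Together with $1-q_k\le1$, this completes the proof. \qed

\section{Discussion}\label{sec:disc}

For the purpose of reproducing signals, a sparse random graph behaves like its graphon with white noise added to each filter. This description determines the best accuracy of a GNN up to a constant factor in the degree. It also gives the optimal order of a depth bound that is independent of the accuracy and the dimension, and the bandwidth available at each depth on ring graphons.

The results have three limitations. First, apart from the upper bound in \eqref{eq:samp}, they assume that $W$ is bounded below everywhere. This allows block models with positive entries and small-world graphs, but excludes graphons supported near the diagonal, which \cite{NB} permits. Second, the width $N$ and the required graph size are free of the dimension, but our bounds on them grow very quickly with $d$ and $L$. Third, as in \cite{NB}, the weights are built from $W$ and $f$. Our lower bounds apply to networks trained in any way on independent data, but we have not studied the cost of learning the optimal weights.

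We do not know whether Theorem~\ref{thm:depth} holds for all graphons, with the factor $(1+\delta)/\eta$ replaced by $1+\delta$. The example in Section~\ref{sec:main} shows that a proof could not go through the comparison \eqref{eq:samp}. It would also be of interest to determine the least width at which the optimal error can be approached.

\end{document}
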